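# Learning Joint Interventional Effects under Shared Confounding: $K$ Single-Variable Interventions Resolve $K$ Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments that set one variable are far easier to run than experiments that set many, yet decisions usually depend on joint effects. Existing guarantees for passing from the former to the latter restrict the form of the causal mechanisms or the pattern of confounding. We show that a bound on the number of confounder states can replace both restrictions, and we determine the exact bound. Let $K\ge2$ discrete actions influence one another and an outcome arbitrarily, and let a hidden variable with $r$ states confound all of them. If $r\le K$, observational data and the $K$ single-variable interventions identify every interventional distribution in almost every model. If $r>K$, they fail to identify the joint effect in almost every model. We then treat additive outcomes in which each action also has an arbitrary confounder of its own. Given enough action levels, the exact threshold is $r\le K-1$, and the case $r=1$ is the theorem of Kekić et al. (2025). A spectral procedure extends the positive results to continuous actions.

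## 1 Introduction

A treatment plan or a marketing campaign changes several variables at once, while the available experiments typically change one. Predicting the combination from such experiments is a case of *intervention generalization* (Bravo-Hermsdorff et al., 2023).

Consider a retailer that tests search ads, emails and discounts in separate experiments. The channels affect each other, since a customer who sees an ad becomes more likely to receive an email. They also interact in their effect on sales. Moreover, customers belong to unrecorded segments, and the segment influences every channel as well as the response to it.

Kekić et al. (2025) proved that single-variable experiments determine the joint effect if the outcome is additive in the actions and no confounder is shared between actions. The retailer violates both conditions. Their remedy is to randomize jointly all actions that interact or share a confounder, which here means running the full joint experiment. They ask which weaker assumptions suffice, and they name richer outcome mechanisms and confounding between actions as open directions.

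Restrictions on the mechanisms appeared unavoidable, because identification can fail with just two actions and a binary confounder (Saengkyongam & Silva, 2020; Kekić et al., 2025). We show that failure at that size is confined to a null set. The question is therefore quantitative: *How much shared confounding can $K$ single-variable experiments overcome?*

Our contributions are:

1. **An exact threshold without functional assumptions.** With an $r$-state shared confounder, the joint effect is identifiable in almost every model if $r\le K$, and in almost no model if $r>K$. This holds for all finite alphabets, including binary ones (Theorem 1).
2. **An exact threshold for additive models.** With arbitrary action-specific confounders present as well, and enough action levels, the threshold is $r\le K-1$ (Theorem 2).
3. **A constructive procedure** that uses linear algebra and one eigendecomposition, has checkable conditions, and covers continuous actions (Theorem 3).

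## 2 Problem Statement

### 2.1 Background and Notation

We use structural causal models and perfect interventions (Pearl, 2009). Write $a=(a_1,\dots,a_K)$, with $a_{<k}$, $a_{\le k}$ and $a_{-j}$ for the usual subvectors. Except in Section 6.3, action $A_k$ takes values in a finite set $\mathcal A_k$ of size $n_k\ge2$. We put $\mathcal A_{<k}=\mathcal A_1\times\dots\times\mathcal A_{k-1}$, $N_k=n_1\cdots n_k$ and $N_0=1$. "Almost every" refers to Lebesgue measure on the relevant product of probability simplices.

### 2.2 Setting

There are $K\ge2$ actions in a known topological order, and an outcome $Y$:

$$A_k:=g_k(A_{<k},H,C_k,V_k),\qquad Y:=f(A,H,C_1,\dots,C_K,U).\tag{1}$$

The variables $H,C_1,\dots,C_K,V_1,\dots,V_K,U$ are hidden and mutually independent. We call $H$ the *shared confounder* and its values *classes*. The $C_k$ are *private confounders* and may take values in any space. Define

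$$w_h=P(H=h),\qquad \pi_{hk}(a_{\le k})=P\big(g_k(a_{<k},h,C_k,V_k)=a_k\big).$$

The weights $w$ and propensities $\pi$ form the *assignment mechanism* $\varphi=(w,\pi)$. The data consist of the observational regime $j=0$ and the experiments $j=1,\dots,K$:

$$D_0(a,\cdot)=P(A=a,\,Y\in\cdot),\qquad D_j(a,\cdot)=P\big(A_{-j}=a_{-j},\,Y\in\cdot\mid \mathrm{do}(a_j)\big).$$

The target is the joint interventional effect $\mathbb E[Y\mid\mathrm{do}(a)]$.

In regime $j\in\{0,\dots,k\}$, the probability of class $h$ together with the history $a_{\le k}$ is

$$z_{hj}(a_{\le k})=w_h\prod_{1\le i\le k,\ i\ne j}\pi_{hi}(a_{\le i}).$$

These numbers form an $r\times(k+1)$ matrix $Z(a_{\le k})$ with rows $z_h$, where $r$ is the number of classes. If the propensities are positive, then

$$z_h=z_{h0}\,x_h,\qquad x_h=(1,\,1/\pi_{h1},\dots,1/\pi_{hk}).\tag{2}$$

When $f$ does not depend on the private confounders, let $q_h(\cdot\mid a)$ be the law of $f(a,h,U)$. Then

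$$D_j(a,\cdot)=\sum_h z_{hj}(a)\,q_h(\cdot\mid a),\qquad P(Y\in\cdot\mid\mathrm{do}(a))=\sum_h w_h\,q_h(\cdot\mid a).\tag{3}$$

**Identifiability.** A quantity is *identifiable at* a model, within a model class, if it has the same value in every model of the class that generates the same data. Outside Section 6.3, these competing models may have zero weights and zero propensities.

## 3 Related Work

Complete graphical criteria decide which effects a collection of experiments identifies when hidden variables are unrestricted (Lee et al., 2019; Kivva et al., 2022). For a confounder of all actions and the outcome, they declare our target non-identifiable. Positive results use graphical conditions (Jung et al., 2023), a factorization across regimes (Bravo-Hermsdorff et al., 2023), or additive Gaussian noise in every equation (Saengkyongam & Silva, 2020). The closest work is Kekić et al. (2025). Our Lemma 3 is their decomposition, applied within each class.

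Confounders with few states have been studied as mixture models for observational data. That work relies on conditional independence within classes, through independent views or treatments (Allman et al., 2009; Saha et al., 2026), missing edges in small networks (Allman et al., 2015), or sparse large networks (Gordon et al., 2023). Our graph is complete, so a single class already explains any observational distribution. All information about the classes comes from comparing regimes.

The deconfounder of Wang & Blei (2019) addresses shared confounding and assumes that there are no private confounders. D'Amour (2019) gives counterexamples to nonparametric identification in that setting, and You et al. (2026) bound the bias caused by private confounders. Theorem 2 gives point identification with both kinds present.

Mixtures whose weights vary across environments are in general determined only up to $r(r-1)$ parameters (Henry et al., 2014). We remove this ambiguity by using the special form (2) of the weights. Two of our techniques are borrowed. Comparing tangent spaces to prove generic uniqueness comes from tensor decomposition (Chiantini & Ottaviani, 2012). Recovering classes as eigenvectors is standard with proxy variables (Hu, 2008; Kuroki & Pearl, 2014).

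## 4 Non-Identifiability Revisited

The counterexamples of Saengkyongam & Silva (2020) and Kekić et al. (2025) have two binary actions, a binary outcome and a binary shared confounder. In both, the first action equals the confounder. A typical model of the same size behaves differently.

**Example 1.** Let $K=r=2$, with all variables binary and no private confounders. Fix $a_1$, write $a=(a_1,t)$, and put $\xi_h=1/\pi_{h1}(a_1)$. By (2) and (3),

$$(D_0,D_1,D_2)(a,y)=\sum_{h=1}^2P(H=h,A=a,Y=y)\,\big(1,\ \xi_h,\ 1/\pi_{h2}(a)\big).$$

Suppose that all probabilities are positive and that the classes differ in each conditional probability. The observed vectors for $y=0,1$ then span the same plane as the two hidden vectors on the right. This plane has an equation $v_2=\alpha_tv_0+\beta_tv_1$ with known coefficients and $\beta_t\neq0$. Hence $1/\pi_{h2}(a_1,t)=\alpha_t+\beta_t\xi_h$.

The two propensities of $A_2$ sum to one, so $\xi_1$ and $\xi_2$ are the two roots of

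$$(\alpha_0+\beta_0\xi-1)(\alpha_1+\beta_1\xi-1)=1.$$

This determines the hidden vectors and hence their coefficients $P(H=h,A=a,Y=y)$. Dividing by $\pi_{h1}\pi_{h2}$ and summing over $h$ gives $P(y\mid\mathrm{do}(a))$.

Each experiment thus reweights the classes by one inverse propensity, and the normalization of the propensities reveals these weights.

## 5 Assumptions

**Assumption 1 (Intervention Support).** Experiment $j$ assigns every level of $A_j$ with positive probability, so that $D_j$ is known at every $a$.

**Assumption 2 (Finite Shared Confounder).** $H$ takes values in $\{1,\dots,r\}$.

We study two model classes under these assumptions.

**Definition 1.** The *general class* $\mathsf{Gen}_r$ consists of the models (1) with $Y:=f(A,H,U)$ for an arbitrary $f$. The *additive class* $\mathsf{Add}_r$ consists of the models (1) with integrable terms

$$Y:=\sum_{k=1}^K f_k(A_k,H,C_k)+U.$$

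The general class allows interactions of every order, with all confounding due to $H$. The additive class allows arbitrary private confounders in addition to $H$, and $\mathsf{Add}_1$ is the class of Kekić et al. (2025). Neither class restricts the mechanisms $g_k$ or the noise distributions.

## 6 Theoretical Results

### 6.1 Arbitrary Outcome Mechanisms

Let $Y$ take values in a finite set of $n_{K+1}\ge2$ real numbers. By (3), the data of a model in $\mathsf{Gen}_r$ are a polynomial function $F(\theta)$ of the parameter $\theta=(w,\pi,q)$. This parameter ranges over a product $\Theta$ of closed simplices.

**Theorem 1 (Threshold for General Models).** *Let $K\ge2$, with arbitrary finite alphabets.*

*(a) If $r\le K$, then for almost every $\theta$, every $\theta'\in\Theta$ with the same data equals $\theta$ up to a relabeling of the classes. In particular, the distribution under an intervention on any set of actions is identifiable.*

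*(b) If $r>K$, then for almost every $\theta$ and every $a$, the values of $\mathbb E[Y\mid\mathrm{do}(a)]$ compatible with the data contain an open interval.*

*Proof sketch.* The critical case of (a) is $r=K$. The rows of $Z(a)$ then span a hyperplane in $\mathbb R^{K+1}$. Unlike in Example 1, the outcome may have too few values for the data to span it. A dimension count shows that the tangent space of the model nevertheless determines all these hyperplanes. If uniqueness failed on an open set, competing models would share this tangent space, so their classes would lie on the same hyperplanes. A second count shows that a spurious class on these hyperplanes faces more equations than it has parameters.

For (b), the rows of $Z(a_{<K})$ are linearly dependent. We move the last propensities along this dependence and compensate in the outcome laws. The full proof is in Appendix A. ∎

The proof of (a) uses only the observational data and the experiments on $A_1,\dots,A_r$. With a binary confounder, two experiments therefore suffice for any number of actions.

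**Corollary 1 (Arbitrary Outcomes).** *Let $Y$ take values in any measurable space. If $r\le K-1$, then for almost every $\varphi$ and **every** outcome mechanism, all interventional distributions are identifiable within $\mathsf{Gen}_r$. If $r=K$, the same conclusion holds whenever the model for one indicator $\mathbf 1\{Y\in B\}$ lies outside a fixed null set.*

**Corollary 2 (Stability).** *In Theorem 1(a), almost every $\theta$ has a constant $c_\theta$ with the following property. For any array $\hat D$, let $\hat\theta$ minimize $\|F(\cdot)-\hat D\|$ over $\Theta$. Then all interventional probabilities under $\hat\theta$ and $\theta$ differ by at most $c_\theta\|\hat D-F(\theta)\|$.*

With $n$ samples per regime, the estimation error is thus $O_P(n^{-1/2})$. If a fraction $\varepsilon$ of the population follows an arbitrary other causal model, the resulting bias is $O(\varepsilon)$.

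### 6.2 Additive Models with Shared and Private Confounders

With private confounders, (3) fails, because an intervention now changes the conditional law of the outcome within each class. For additive outcomes, this lowers the threshold by exactly one.

**Theorem 2 (Threshold for Additive Models).**

*(a) Let $r\le K-1$. If $r\ge2$, assume $n_K\ge r$, $n_{K-1}\ge r^2(r+1)$ and $N_{K-2}\ge r+1$. For almost every $\varphi$, the joint effect is identifiable at **every** model in $\mathsf{Add}_r$ with assignment mechanism $\varphi$. So is every mixed effect $\mathbb E[Y\mid\mathrm{do}(a_S),a_{-S}]$.*

*(b) Let $r\ge K$, with arbitrary finite alphabets. For almost every $\varphi$, there are two models in $\mathsf{Add}_r$ with assignment mechanism $\varphi$ that have the same data and different joint effects.*

The condition on $N_{K-2}$ is automatic for $K\ge4$. Part (b) matches the entire distributions in all $K+1$ regimes, so higher moments cannot improve the threshold.

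*Proof sketch.* Theorem 1, with $A_K$ as the outcome, identifies $\varphi$. The outcome means are then linear in the unknown class effects and selection biases. Regimes $0,\dots,K-1$ determine the biases of the first $K-1$ actions up to one $r\times r$ matrix per history. In regime $K$, the off-diagonal entries of this matrix multiply ratios of propensities that no additive effect can cancel.

For (b), there are enough classes for the bias of $A_K$ to take a separately prescribed average in each of the regimes $0,\dots,K-1$. This can conceal a change in the effect of $A_1$. The full proof is in Appendix B. ∎

### 6.3 A Spectral Procedure and Continuous Actions

We now also allow actions with values in intervals. In all models compared, the $\pi_{hk}$ are positive mass functions or positive continuous densities, and the laws $q_h(\cdot\mid a)$ of the real outcome are weakly continuous in $a$. Experiments have full support. For bounded continuous $\psi$, the data then determine

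$$D_j(a,\psi)=\sum_h z_{hj}(a)\int\psi\,dq_h(\cdot\mid a).$$

Fix a history $u=a_{<K}$ and a finite set $\mathcal T$ of levels of $A_K$. Put $d(t,\psi)=(D_j((u,t),\psi))_{j=0}^{K-1}$.

1. Let $V$ be the span of the vectors $d(t,\psi)$, $t\in\mathcal T$. For each $t\in\mathcal T$, find the linear functional $\lambda_t$ on $V$ with $\lambda_t(d(t,\psi))=D_K((u,t),\psi)$ for all $\psi$.
2. Find the space $\mathcal G$ of linear maps $\Gamma:V\to V$ for which $\lambda_t(\Gamma d(t,1))$ is constant in $t\in\mathcal T$.
3. Take $\Gamma\in\mathcal G$ with distinct eigenvalues. Scale its eigenvectors $x_1,\dots,x_r$ so that $x_{h0}=1$.
4. For any level $t$, expand $d(t,\psi)=\sum_hc_h(t,\psi)x_h$. With any $t_0\in\mathcal T$, return

$$w_h=c_h(t_0,1)\,\lambda_{t_0}(x_h)\prod_{j=1}^{K-1}x_{hj},\qquad \mathbb E[\psi(Y)\mid\mathrm{do}(u,t)]=\sum_hw_h\frac{c_h(t,\psi)}{c_h(t,1)}.$$

**Theorem 3 (Constructive Identification).** *Suppose that a model in $\mathsf{Gen}_r$ satisfies:*

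- *(i) $Z(u)$ has rank $r$;*
- *(ii) for each $t\in\mathcal T$, the laws $q_h(\cdot\mid u,t)$ are linearly independent;*
- *(iii) the functions $1$ and $\pi_{hK}(u,\cdot)/\pi_{lK}(u,\cdot)$, $h\ne l$, are linearly independent on $\mathcal T$.*

*Then the law of $Y$ under $\mathrm{do}(u,t)$ is identifiable for every $t$, and the procedure computes it.*

Conditions (i) and (ii) say that the vectors $d(t,\cdot)$ span $r$ dimensions for each $t\in\mathcal T$. Given these, (iii) says that $\dim\mathcal G=r$. All three can be checked from the data, and none requires any particular edge between actions. For example, if $A_K$ is Gaussian given $(u,h)$ with mean $\mu_h$ and a common variance, (iii) holds on any $r^2-r+1$ levels once the differences $\mu_h-\mu_l$, $h\neq l$, are distinct.

**Corollary 3 (Continuous Additive Models).** *Let $2\le r\le K-1$. Consider models in $\mathsf{Add}_r$ with continuous actions in which the functions $m_{hk}$ and $b_{hk}$ of Appendix B are also continuous. Fix a product grid with $r^2(r+1)$ levels per action. If the weights and the values of the propensities on the grid lie outside a fixed null set, the joint effect is identifiable at every grid point.*

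The proofs are in Appendix C.

## 7 Discussion and Outlook

Single-variable experiments carry information about a shared confounder as well as about the manipulated action. For generic models, $K$ of them resolve exactly $K$ hidden states, whatever the interactions among the actions. With an additive outcome, they resolve $K-1$ states in the presence of arbitrary private confounders.

The bound on the number of states is a substantive assumption. Under Theorem 1(a), the true $r$ is the smallest number of classes compatible with the data, but the data cannot exclude more classes. Unlike Kekić et al. (2025), we use a topological order of the actions. The counterexamples in Section 4 show that the null set in Theorem 1(a) cannot be removed, and $c_\theta$ may be large near it.

We have not studied how the sample size must grow with $K$ and $r$, and we have not optimized the number of levels in Theorem 2(a). Both questions remain open, as does the case of a smooth, low-dimensional continuous confounder.

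## References

- Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 2015.
- Bravo-Hermsdorff, G., Watson, D., Yu, J., Zeitler, J., and Silva, R. Intervention generalization: A view from factor graph models. *NeurIPS*, 2023.
- Chiantini, L. and Ottaviani, G. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 2012.
- D'Amour, A. On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. *AISTATS*, 2019.
- Gordon, S., Mazaheri, B., Rabani, Y., and Schulman, L. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.
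- Henry, M., Kitamura, Y., and Salanié, B. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 2014.
- Hu, Y. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics*, 2008.
- Jung, Y., Tian, J., and Bareinboim, E. Estimating joint treatment effects by combining multiple experiments. *ICML*, 2023.
- Kekić, A., Garrido Mejia, S. H., and Schölkopf, B. Learning joint interventional effects from single-variable interventions in additive models. *ICML*, 2025.
- Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. Revisiting the general identifiability problem. *UAI*, 2022.
- Kuroki, M. and Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.
- Lee, S., Correa, J. D., and Bareinboim, E. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
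- Pearl, J. *Causality*. Cambridge University Press, 2009.
- Saengkyongam, S. and Silva, R. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*, 2020.
- Saha, A., Bates, S., and Shah, D. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Wang, Y. and Blei, D. M. The blessings of multiple causes. *Journal of the American Statistical Association*, 2019.
- You, D., Jiang, W., and Zheng, Z. Causal value attribution of marketing labels in LLM-generated ads: A deconfounder approach. arXiv:2610.23025, 2026.

## A Proof of Theorem 1

### A.1 A Note on Generic Parameters

We use the following standard facts about semialgebraic sets (van den Dries, 1998).

- They are closed under Boolean operations and projections, and projections do not increase dimension.
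- If the base of a projection has dimension at most $d$ and all fibers have dimension at most $e$, the set has dimension at most $d+e$.
- A semialgebraic subset of $\mathbb R^n$ is null if its dimension is below $n$, and has nonempty interior otherwise.
- A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

Also, a matrix of polynomials attains its maximal rank almost everywhere.

Call $\varphi$ *regular* if:

- **(R1)** all weights and propensities are positive;
- **(R2)** every square submatrix of every $Z(a_{\le k})$ is invertible;
- **(R3)** $\sum_{t\in\mathcal A_1}\pi_{h(t),1}(t)\ne1$ for every non-constant map $t\mapsto h(t)$.

Almost every $\varphi$ is regular. For fixed $a$, the entries $x_{hj}$ with $j\ge1$ vary freely in $(1,\infty)$, and every minor of $(x_{hj})$ is a nonzero polynomial in them. Each sum in (R3) is a non-constant affine function.

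Write $A_{K+1}=Y$, $\pi_{h,K+1}(a,y)=q_h(y\mid a)$ and $N_{K+1}=N_Kn_{K+1}$. Let $j<k\le K+1$ and $a_{\le k}=(u,t)$. Summing $D_j$ over all variables after the $k$-th gives

$$\sum_hz_{hj}(u)\,\pi_{hk}(u,t).\tag{4}$$

### A.2 Lemmas

In this subsection $r=K$. Regard $F$ as a polynomial map on the affine hull of $\Theta$, which has dimension $KN_{K+1}-1$. Let $T(\theta)$ be the image of the differential $dF_\theta$, and define

$$L_a(\theta)=\{v\in\mathbb R^{K+1}:\ v\otimes(e_{a,y}-e_{a,y'})\in T(\theta)\text{ for all }y,y'\}.$$

Here the first factor indexes regimes and the second indexes cells $(a,y)$. The subspace $L_a(\theta)$ depends on $\theta$ only through $T(\theta)$. Differentiating (3) in $q_h(\cdot\mid a)$ shows that, at every $\theta\in\Theta$, including boundary points,

$$z_h(a)\in L_a(\theta)\quad\text{for all }h.\tag{5}$$

**Lemma 1.** *For almost every $\theta$ and every $a$, $L_a(\theta)$ is the row space of $Z(a)$.*

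*Proof.* Let $\varphi$ be regular. The row space is then a hyperplane, so by (5) it suffices to show that $L_a(\theta)\ne\mathbb R^{K+1}$.

Choose a reference level for each action, and use the propensities of the other levels as coordinates. Consider the functions (4) with $k\le K$, $0\le j<k$, $u\in\mathcal A_{<k}$ and $t$ not the reference level. The $k$ functions belonging to $(k,u,t)$ depend only on $w$, on propensities of earlier actions, and on $(\pi_{hk}(u,t))_h$. Their Jacobian in the last group is $Z(u)^\top$, which has full row rank $k$ by (R2). The whole Jacobian is block triangular, so these $\sum_{k\le K}k(N_k-N_{k-1})$ functions have independent differentials. Each is a linear function of the data summed over $y$.

Suppose $L_a(\theta)=\mathbb R^{K+1}$ for all $a$. Then $T(\theta)$ contains the entire kernel of summation over $y$, which has dimension $(K+1)(N_{K+1}-N_K)$. Hence

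$$\dim T(\theta)\ \ge\ \sum_{k=1}^{K+1}k(N_k-N_{k-1})\ =\ (K+1)N_{K+1}-\sum_{k=0}^KN_k\ >\ KN_{K+1},$$

where the last step uses $N_{k+1}\ge2N_k$. This exceeds $\dim\Theta$, which is impossible. So at almost every $\theta$, some $L_a(\theta)$ is a proper subspace.

For fixed $a$, properness means that adjoining the arrays $e_j\otimes(e_{a,y}-e_{a,y'})$ as columns raises the rank of $dF_\theta$. Both ranks are constant almost everywhere. Properness therefore holds either almost everywhere or almost nowhere, and the former is true for at least one $a$. Permutations of the action levels preserve Lebesgue measure, commute with $F$, and act transitively on the vectors $a$. So it is true for every $a$. ∎

**Lemma 2.** *For almost every $\varphi$ the following holds. Let $\pi'=(\pi'_1,\dots,\pi'_K)$ be propensities for a single class, with zeros allowed. Suppose that for every $a$, the vector $z'(a)=(\prod_{i\ne j}\pi'_i(a_{\le i}))_{j=0}^K$ lies in the row space of $Z(a)$. Then $\pi'=(\pi_{h1},\dots,\pi_{hK})$ for some $h$.*

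*Proof.* Let $\varphi$ be regular.

*Step 1: $\pi'$ is positive.* Otherwise take a zero $\pi'_k(a_{\le k})=0$ with $k$ minimal. Extend $a_{\le k}$ by levels of positive $\pi'$-propensity. Then $z'(a)$ is a nonzero multiple of $e_k$. The row space contains no such vector, because $Z(a)$ without column $k$ is invertible.

*Step 2: one equation per history.* For $a=(u,t)$ with $u\in\mathcal A_{<K}$, write

$$(1,1/\pi'_1,\dots,1/\pi'_K)=\sum_h\alpha_h\,x_h(a).$$

By (R2), coordinates $0,\dots,K-1$ determine $\alpha$. Hence $\alpha=\alpha(u)$ involves neither $t$ nor the propensities of $A_K$. Coordinate $0$ gives $\sum_h\alpha_h=1$. Coordinate $K$, together with $\sum_t\pi'_K(u,t)=1$, gives

$$\sum_{t\in\mathcal A_K}\Big(\sum_h\frac{\alpha_h(u)}{\pi_{hK}(u,t)}\Big)^{-1}=1.\tag{6}$$

Fix $\alpha$ and view (6) as a rational equation in $\eta_u=(\pi_{hK}(u,\cdot))_h$. It is not an identity unless $\alpha$ is a standard basis vector. Indeed, otherwise some $\alpha_h\notin\{0,1\}$. Make all other classes uniform and set $\pi_{hK}(u,t)=(1+\varepsilon s_t)/n_K$, where $\sum_ts_t=0$ and $s\ne0$. The left side of (6) becomes

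$$\frac1{n_K}\sum_t\frac{1+\varepsilon s_t}{1+(1-\alpha_h)\varepsilon s_t}=1-\alpha_h(1-\alpha_h)\frac{\|s\|^2}{n_K}\varepsilon^2+O(\varepsilon^3),$$

which is not identically one.

*Step 3: counting.* Fix $w$ and the true propensities of $A_1,\dots,A_{K-1}$, and let $\eta=(\eta_u)_u$ vary. Specifying $\pi'_1,\dots,\pi'_{K-1}$ is equivalent to specifying the positive distribution $p'(u)=\prod_{i<K}\pi'_i$ on $\mathcal A_{<K}$. Each $\alpha(u)$ is a rational function of $p'$. Let $B(p')$ be the set of $u$ for which $\alpha(u)$ is not a standard basis vector.

Fix a nonempty $B\subseteq\mathcal A_{<K}$, and consider the $p'$ with $B(p')=B$. If $u\notin B$, then $\alpha(u)=e_h$ for some $h$, so $p'(u)=\prod_{i<K}\pi_{hi}$ takes one of finitely many values. Since $p'$ sums to one, these $p'$ form a semialgebraic set of dimension at most $|B|-1$.

For each such $p'$, the equations (6) with $u\in B$ are nontrivial and involve disjoint blocks of $\eta$. Their solutions have codimension at least $|B|$. The set of pairs $(p',\eta)$ thus has dimension smaller than that of the space of $\eta$, and its projection to that space is null.

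There are finitely many sets $B$. By Fubini's theorem, for almost every $\varphi$, every admissible $\pi'$ satisfies $\alpha(u)=e_{h(u)}$ for all $u$.

*Step 4: the class does not depend on $u$.* Coordinate $1$ gives $\pi'_1(a_1)=\pi_{h(u),1}(a_1)$. The numbers $\pi_{h1}(a_1)$ are distinct by (R2), so $h(u)$ depends only on $a_1$. Since $\pi'_1$ sums to one, (R3) makes $h(u)$ constant. All coordinates now agree with those of this class. ∎

### A.3 Proof of Main Result

**Part (a), $r=K$.** Consider the set of $\theta$ for which some $\theta'\in\Theta$ has $F(\theta')=F(\theta)$ and is not a relabeling of $\theta$. This set is semialgebraic. Suppose it is not null. Then, on some nonempty open set, we can choose $\theta'=\sigma(\theta)$ with $\sigma$ of class $C^1$.

Differentiating $F\circ\sigma=F$ gives $T(\theta)\subseteq T(\sigma(\theta))$. Pick $\theta$ in this open set such that $\varphi$ is regular, Lemmas 1 and 2 apply, and $dF_\theta$ has the maximal rank attained on the affine hull. Then $T(\theta')=T(\theta)$, so $L_a(\theta')=L_a(\theta)$ for all $a$.

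By (5) at $\theta'$ and Lemma 1, every row $z'_l(a)$ of the competing model lies in the row space of $Z(a)$. By Lemma 2, each competing class $l$ with $w'_l>0$ has the propensities of some true class $h(l)$. The rows $z_h(a)$ are independent, so equality of the data gives

$$w_h\,q_h(y\mid a)=\sum_{l:\,h(l)=h}w'_l\,q'_l(y\mid a)\quad\text{for all }h,a,y.$$

All $w_h$ are positive, so $l\mapsto h(l)$ is onto. There are at most $r$ competing classes, so it is a bijection. The weights and outcome laws then agree, and $\theta'$ is a relabeling of $\theta$. This is a contradiction.

**Part (a), $r<K$.** For $r=1$, a positive observational distribution determines $\theta$. For $r\ge2$, apply the case just proved to the actions $A_1,\dots,A_r$ with outcome $A_{r+1}$, whose data are given by (4). This determines $w$ and $\pi_{hk}$ for $k\le r+1$, up to one relabeling.

Now proceed by induction on $k\le K+1$. The matrix $Z(u)$ is known, and its columns $0,\dots,r-1$ form an invertible matrix. Hence (4) determines $(\pi_{hk}(u,t))_h$.

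**Part (b).** Let $\varphi$ be regular and $q$ positive. Fix $a=(u,t^*)$ and a second level $t'$ of $A_K$. Put $s_{t^*}=1$ and $s_{t'}=-1$. The matrix $Z(u)$ has $K$ columns. By (R2), there is a vector $\kappa$ with $\kappa^\top Z(u)=0$ whose nonzero entries are exactly $\kappa_1,\dots,\kappa_{K+1}$.

For $t\in\{t^*,t'\}$, abbreviate $\pi_h=\pi_{hK}(u,t)$ and $q_h=q_h(\cdot\mid u,t)$. Define

$$\pi_h^\varepsilon=\pi_h+\varepsilon s_t\kappa_h,\qquad \gamma_h=\frac{z_{h0}(u)\kappa_h}{\pi_h^\varepsilon},\qquad \bar q=\frac{\sum_h\gamma_hq_h}{\sum_h\gamma_h},\qquad q_h^\varepsilon=q_h+\frac{\varepsilon s_t\kappa_h}{\pi_h^\varepsilon}(\bar q-q_h).$$

Leave all other parameters unchanged. At $\varepsilon=0$, the row vector $(\kappa_h/\pi_h)_h$ times $Z(u,t)$ equals $(0,\dots,0,\sum_h\gamma_h)$. The first $K+1$ rows of $Z(u,t)$ are independent, so $\sum_h\gamma_h\ne0$. The perturbation preserves normalization, and hence defines a valid model for small $|\varepsilon|$.

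The data do not change. Since $\pi_h^\varepsilon q_h^\varepsilon=\pi_hq_h+\varepsilon s_t\kappa_h\bar q$, the change in $D_j$ for $j<K$ is $\varepsilon s_t\bar q\sum_h\kappa_hz_{hj}(u)=0$. The change in $D_K$ is $\varepsilon s_t\sum_h\gamma_h(\bar q-q_h)=0$.

Let $\mu_h$ be the mean of $q_h(\cdot\mid a)$, and put $\rho_h=w_h/z_{h0}(u)=1/\prod_{i<K}\pi_{hi}$. Let bars denote $\gamma$-weighted averages at $t=t^*$ and $\varepsilon=0$. The derivative of the joint effect at $\varepsilon=0$ is

$$\sum_h\gamma_h\rho_h(\bar\mu-\mu_h)=\sum_h\gamma_h(\bar\rho-\rho_h)\mu_h.$$

Because $K\ge2$, we have $\rho_1\ne\rho_2$ for almost every $\varphi$. The derivative is then a nonzero linear form in $\mu$, so it is nonzero for almost every $q$. The effect therefore sweeps out an open interval. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, the case $r=1$ is immediate. If $2\le r\le K-1$, apply Theorem 1(a) to the first $K-1$ actions with outcome $A_K$. If $r=K$, apply it to the indicator. In both cases $\varphi$ is identified, and we may assume it is regular. Since $Z(a)$ has rank $r$, equation (3) determines every $q_h(\cdot\mid a)$.

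For Corollary 2, almost every $\theta$ has a finite fiber. By the constant rank theorem, $dF_\theta$ is therefore injective almost everywhere. Let $\Delta(\theta')$ be the distance from $\theta'$ to the nearest relabeling of $\theta$. Injectivity gives $\|F(\theta')-F(\theta)\|\ge c\,\Delta(\theta')$ near these relabelings, for some $c>0$. Uniqueness and compactness extend this to all of $\Theta$, after decreasing $c$. Hence

$$c\,\Delta(\hat\theta)\le\|F(\hat\theta)-F(\theta)\|\le2\|\hat D-F(\theta)\|.$$

Interventional probabilities are polynomials on $\Theta$ that are invariant under relabeling, and the claim follows. ∎

## B Proof of Theorem 2

### B.1 Lemmas

Consider a model in $\mathsf{Add}_r$ with positive propensities. For fixed $h$ and $a$, let $E_k$ be the event $\{g_k(a_{<k},h,C_k,V_k)=a_k\}$. Define

$$m_{hk}(a_k)=\mathbb E[f_k(a_k,h,C_k)],\qquad b_{hk}(a_{\le k})=\mathbb E[f_k(a_k,h,C_k)\mid E_k]-m_{hk}(a_k).$$

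Put $b_{h0}=0$ and $M_h(a)=\mathbb E[U]+\sum_km_{hk}(a_k)$.

**Lemma 3.** *For every $S\subseteq\{1,\dots,K\}$,*

$$\mathbb E\big[Y\,\mathbf 1\{A_{-S}=a_{-S}\}\mid\mathrm{do}(a_S)\big]=\sum_hw_h\Big(\prod_{k\notin S}\pi_{hk}\Big)\Big(M_h+\sum_{k\notin S}b_{hk}\Big).$$

*Proof.* Given $H=h$, the event in the indicator is $\bigcap_{k\notin S}E_k$. Both $E_k$ and the $k$-th summand of $Y$ depend only on $(C_k,V_k)$, and these pairs are independent. On this event, the $k$-th summand thus has mean $m_{hk}+b_{hk}$ if $k\notin S$, and $m_{hk}$ otherwise. ∎

**Lemma 4.** *Let $u$ range over a finite set of size at least $r+1$, and $t$ over a finite set of size at least $r^2(r+1)$. Almost every positive array $p_h(u,t)$ has the following property. If*

$$\sum_hp_h(u,t)\Big[m_h(t)+\sum_lB_{hl}(u)\frac{p_h(u,t)}{p_l(u,t)}\Big]=0\quad\text{for all }u,t,\tag{7}$$

*then every $B(u)$ is diagonal, and $m_h(t)+B_{hh}(u)=0$ for all $h,u,t$.*

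*Proof.* It suffices to treat each set of $r+1$ values of $u$. For an $(r+1)\times r$ matrix $P$, let $\kappa_u(P)$ be the signed minor omitting row $u$, so that $\kappa(P)^\top P=0$. Put

$$\Psi_B(P)=\sum_u\kappa_u(P)\sum_{h,l}B_{hl}(u)\frac{P_{uh}^2}{P_{ul}}.$$

Let $P(t)=(p_h(u,t))_{u,h}$. Multiplying (7) by $\kappa_u(P(t))$ and summing over $u$ eliminates $m$ and gives $\Psi_B(P(t))=0$ for all $t$.

The Laurent polynomials $\Psi_B$ form a vector space of dimension at most $r^2(r+1)$. Requiring vanishing at a generic point lowers the dimension of any nonzero subspace by one. The matrices $P(t)$ vary independently, so for almost every array we obtain $\Psi_B\equiv0$.

The minor $\kappa_u$ does not involve row $u$, and all other summands are polynomial in that row. The coefficient of $P_{ul}^{-1}$ in $\Psi_B$ is therefore $\kappa_u(P)\sum_{h\ne l}B_{hl}(u)P_{uh}^2$. It vanishes identically, so every $B(u)$ is diagonal and $\Psi_B$ is a polynomial.

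Evaluate this polynomial at a matrix whose rows $u$ and $u'$ both equal $e_h$, and whose remaining rows are the other standard basis vectors. Then $\kappa=\pm(e_u-e_{u'})$, which gives $B_{hh}(u)=B_{hh}(u')$. Equation (7) now says that $P(t)$ annihilates the vector $(m_h(t)+B_{hh})_h$. For almost every array, each $P(t)$ has rank $r$, so this vector is zero. ∎

**Lemma 5.** *Let $\pi$ be a positive distribution on a finite set with at least two elements. Let $\mu_t,\nu_t$ be sufficiently close to $1/2$, and let $C=(C^t)_t$ have independent Bernoulli$(\nu_t)$ coordinates. There is a conditional law for $A$ given $C$ with $P(A=t)=\pi_t$ and $P(C^t=1\mid A=t)=\mu_t$.*

*Proof.* Put

$$\delta_t=\frac{\mu_t-\nu_t}{1-\pi_t}\cdot\frac{C^t-\nu_t}{\nu_t(1-\nu_t)},\qquad P(A=t\mid C)=\pi_t\Big(1+\delta_t-\sum_s\pi_s\delta_s\Big).$$

These numbers sum to one, and they are positive when $\mu$ and $\nu$ are close to $1/2$. Their expectations are $\pi_t$. By independence of the coordinates, $\mathbb E[(C^t-\nu_t)\mathbf 1\{A=t\}]=\pi_t(\mu_t-\nu_t)$. ∎

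### B.2 Proof of Main Result

**Part (a).** Take two models in $\mathsf{Add}_r$ with the same data, the first with assignment mechanism $\varphi$. The laws of the actions depend only on the assignment mechanisms. As in the proof of Corollary 1, for almost every $\varphi$ the two mechanisms coincide after relabeling.

We may also assume that $\varphi$ is regular and that each matrix $(\pi_{hK}(v,s))_{h,s}$, $v\in\mathcal A_{<K}$, has rank $r$. For $r\ge2$, we may further assume that Lemma 4 applies to

$$p_h(u,t)=z_{h0}(u,t),\qquad u=a_{\le K-2},\quad t=a_{K-1}.$$

Indeed, this array is the joint law of $(H,A_{<K})$, which corresponds diffeomorphically to its positive conditional probabilities. The exceptional set of Lemma 4 is invariant under scaling, so it meets the simplex in a null set.

From now on, let $M_h$, $m_{hk}$ and $b_{hk}$ denote the *differences* between the two models. Lemma 3 gives

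$$\sum_hz_{hj}(a)\Big(M_h(a)+\sum_{k\ne j}b_{hk}(a_{\le k})\Big)=0,\qquad j=0,\dots,K.\tag{8}$$

*Step 1: regimes $j<K$.* Write $a=(v,s)$ with $s=a_K$. Put $Q_h=M_h+\sum_kb_{hk}$ and $y_h(v)=(z_{hj}(v)\,b_{hj})_{j=0}^{K-1}$. These $K$ equations read

$$\sum_h\pi_{hK}(v,s)\,y_h(v)=\sum_h\pi_{hK}(v,s)\,Q_h(v,s)\,z_h(v).$$

The right side lies in the row space of $Z(v)$ for every $s$. Since $(\pi_{hK}(v,s))_{h,s}$ has rank $r$, each $y_h(v)$ lies in that row space. Hence there is a matrix $\Lambda$ with

$$x_{hj}\,b_{hj}=\sum_l\Lambda_{hl}\,x_{lj},\qquad j=0,\dots,K-1.\tag{9}$$

Write $v=(u,t)$. The equations with $j\le K-2$ involve only $u$. They determine $\Lambda$ by (R2), because $r\le K-1$. So $\Lambda=\Lambda(u)$. The equation $j=0$ says that the rows of $\Lambda$ sum to zero. The equation $j=K-1$ gives

$$b_{h,K-1}(u,t)=\sum_l\Lambda_{hl}(u)\,\frac{z_{l0}(u)}{z_{h0}(u)}\cdot\frac{p_h(u,t)}{p_l(u,t)}.$$

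*Step 2: regime $K$.* Fix $s$. By additivity,

$$c_h(u):=M_h(u,t,s)-m_{h,K-1}(t)+\sum_{k\le K-2}b_{hk}$$

does not depend on $t$. Since $z_{hK}(a)=p_h(u,t)$, equation (8) with $j=K$ is exactly (7), with

$$m_h=m_{h,K-1},\qquad B_{hl}(u)=\Lambda_{hl}(u)\frac{z_{l0}(u)}{z_{h0}(u)}+\mathbf 1\{l=h\}\,c_h(u).$$

Apply Lemma 4, whose conclusion is trivial for $r=1$. It shows that $\Lambda$ is diagonal. Its rows sum to zero, so $\Lambda=0$, and (9) gives $b_{hj}=0$ for all $j<K$. The second conclusion of the lemma now reads $M_h(a)=0$.

Finally, (8) reduces to $\sum_hz_{hj}(a)b_{hK}(a)=0$ for $j<K$, so $b_{hK}=0$ by (R2). By Lemma 3, the two models have the same joint and mixed effects.

**Part (b).** Let $\varphi$ be regular and fix a level $t^*$ of $A_1$. Since $r\ge K$, columns $0,\dots,K-1$ of $Z(a)$ are independent. For each $a$ we can therefore choose numbers $\zeta_h(a)$ with

$$\frac{\sum_hz_{hj}(a)\,\zeta_h(a)}{\sum_hz_{hj}(a)}=\mathbf 1\{j=1,\ a_1=t^*\},\qquad j=0,\dots,K-1.\tag{10}$$

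Let $Y=X_1+X_K$, where $X_k=C_k^{A_k}$ and $C_1,C_K$ are vectors of independent Bernoulli variables. Generate $A_1$ and $A_K$ by Lemma 5, separately for each class and history, with the propensities of $\varphi$. Generate the other actions directly from $\varphi$. For small $\varepsilon>0$, use these parameters:

| | $\nu$ for $X_1$ | $\mu$ for $X_1$ | $\nu$ for $X_K$ | $\mu$ for $X_K$ |
|---|---|---|---|---|
| First model | $\frac12$ | $\frac12$ | $\frac12+\varepsilon$ | $\frac12+\varepsilon$ |
| Second model | $\frac12+\varepsilon\mathbf 1\{a_1=t^*\}$ | $\frac12$ | $\frac12+\varepsilon$ | $\frac12+\varepsilon-\varepsilon\zeta_h(a)$ |

Each $\nu$ depends only on the level of its own action. The laws of $C_1$ and $C_K$ are thus well defined, and both models lie in $\mathsf{Add}_r$. They have the same action distributions in every regime.

Given $H=h$ and $A=a$ in regime $j$, the variables $X_1$ and $X_K$ are independent Bernoulli variables. The parameter of $X_k$ is $\nu$ if $j=k$, and $\mu$ otherwise. The parameter of $X_1$ does not depend on $h$, so independence survives averaging over the classes.

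By (10), the averaged parameters are $(\frac12,\frac12+\varepsilon)$ in both models and all regimes, with one exception. In the second model with $j=1$ and $a_1=t^*$, they are $(\frac12+\varepsilon,\frac12)$. Swapping the parameters does not change the law of the sum, so the data agree. The joint effects are $1+\varepsilon$ and $1+\varepsilon+\varepsilon\mathbf 1\{a_1=t^*\}$. ∎

## C Proofs of Theorem 3 and Corollary 3

**Theorem 3.** Write $z_h=z_h(u)$, $\pi_h(t)=\pi_{hK}(u,t)$ and $q_h^t(\psi)=\int\psi\,dq_h(\cdot\mid u,t)$. Then

$$d(t,\psi)=\sum_h\pi_h(t)\,q_h^t(\psi)\,z_h,\qquad D_K((u,t),\psi)=\sum_hz_{h0}\,q_h^t(\psi).$$

By (i) and (ii), the $z_h$ form a basis of $V$, and for each $t\in\mathcal T$ the vectors $d(t,\psi)$ span $V$. Hence $\lambda_t$ exists, is unique, and satisfies $\lambda_t(z_h)=z_{h0}/\pi_h(t)$.

If $\Gamma z_h=\sum_l\Gamma_{hl}z_l$, then

$$\lambda_t(\Gamma d(t,1))=\sum_h\Gamma_{hh}z_{h0}+\sum_{h\ne l}\Gamma_{hl}z_{l0}\frac{\pi_h(t)}{\pi_l(t)}.\tag{11}$$

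By (iii), this is constant on $\mathcal T$ exactly when $\Gamma$ is diagonal in the basis $(z_h)$. Step 3 therefore returns the vectors $x_h$ of (2). It follows that $c_h(t,\psi)=z_{h0}\pi_h(t)q_h^t(\psi)$ and $\lambda_{t_0}(x_h)=1/\pi_h(t_0)$. Substituting these proves the formulas in Step 4.

Now take a competing model with the same data. Its $r$ rows $z'_h$ span a space containing $V$, so they form a basis of $V$. Uniqueness of $\lambda_t$ shows that (11) also holds for this model. The maps diagonal in $(z'_h)$ thus form an $r$-dimensional subspace of $\mathcal G$, and hence all of $\mathcal G$. The procedure therefore also returns the parameters of the competing model, so the two models agree on the target. ∎

**Corollary 3.** At each grid history $u=a_{\le K-2}$, apply Theorem 3 to the first $K-1$ actions with outcome $A_K$. Conditions (i) and (ii) hold for generic grid values. So does (iii), because its $r^2-r+1$ functions are distinct Laurent monomials in the propensities.

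The proof of Theorem 3 recovers the weights and all propensities along and after $u$, up to a permutation that may depend on $u$. Generic weights are distinct, so the permutation is the same for all $u$.

Lemma 3 holds with densities in place of probabilities, and continuity makes it valid pointwise. Steps 1 and 2 of Appendix B.2 do not use that propensities sum to one. They need only (R1), (R2), the rank condition on $\pi_{hK}$ and Lemma 4, all of which hold for generic grid values. They therefore apply on the grid and give the claim. ∎
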